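# Optimal Horizon-Free Regret in Online Classification with Paid Stochastic Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online binary classification with $K$ stochastic experts who are paid in advance, and whose accuracies are unknown $L$-Lipschitz functions of their payments. The learner's cost is its number of mistakes plus $\lambda$ times its total payment. Van der Hoeven, Pike-Burke, Qiu and Cesa-Bianchi (2023) gave an exponential-time algorithm with regret $\mathcal O(K^2(\ln T)\sqrt T)$ after $T$ rounds, and conjectured that the rate $\sqrt T$ is optimal. For the same notion of regret, we give a polynomial-time algorithm whose regret is
$$\mathcal O\Big(K+KL\min\big\{\sqrt K,\ \lambda^{-1/2},\ \lambda^{-1}\big\}\Big)$$
for every $T$. The algorithm knows neither $L$ nor $T$. We also prove that, for all $K\ge2$, $L$ and $\lambda$, this is the best horizon-free bound up to a universal constant.

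## 1 Introduction

We consider the model of paid stochastic experts of van der Hoeven et al. (2023). A learner repeatedly predicts a binary label with the help of $K$ experts. It first chooses a payment $c_j\in[0,1]$ for every expert $j$. That expert then reports the correct label with probability $p_j(c_j)$, independently of the others. The *productivity functions* $p_1,\dots,p_K$ are $L$-Lipschitz and unknown. The learner must therefore find out both whom to pay and how to weigh the answers.

A known parameter $\lambda>0$ converts payments into mistakes. The benchmark is
$$\mathrm{OPT}(p)=\min_{c\in[0,1]^K}\Big\{\Phi(c)+\lambda\sum_{j=1}^Kc_j\Big\},\qquad \Phi(c)=\exp\Big(-2\sum_{j=1}^K\big(p_j(c_j)-\tfrac12\big)^2\Big),$$
where $\Phi(c)$ is the classical exponential bound on the error of the best weighted vote. With predictions $\hat y_t$, labels $y_t$ and payments $c_{t,j}$, the regret is
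$$R_T=\mathbb E\Big[\sum_{t=1}^T\Big(\mathbb 1[\hat y_t\ne y_t]+\lambda\sum_{j=1}^Kc_{t,j}\Big)\Big]-T\,\mathrm{OPT}(p).\tag{1}$$

For fixed $L$ and $\lambda$, van der Hoeven et al. proved $R_T=\mathcal O(K^2(\ln T)\sqrt T)$. Their algorithm, LCB-GAPTRON, searches over exponentially many payment vectors in each round. They asked whether an efficient algorithm exists and whether the factor $K^2$ can be reduced, and they conjectured that $\sqrt T$ cannot be improved. We answer both questions affirmatively and disprove the conjecture.

A learner who knows $p$ can make its error at most $\Phi/2$. It is therefore enough to match the error term of the benchmark within a constant factor, without paying more. Three difficulties stand between this observation and an optimal bound.

First, the precision needed depends on the unknown optimal value of $\Phi$, which may be exponentially small, and on $L$. Second, confidence intervals that hold for all experts, payments and rounds cost logarithmic factors. Third, a learner who does not know $L$ can never stop exploring. Its exploration must then cost only a small fraction of the optimal $\Phi$ per round.

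Our algorithm keeps a ladder of tables of estimates, one for each scale of the cost, and explores only at the scale it has currently reached. Each table uses a quadratically spaced grid of payments and samples large payments less often than small ones. The tables are used greedily, with no confidence intervals. To explore, the algorithm withdraws a small random fraction of the experts from the vote in each round.

Throughout the paper, let
$$\kappa=\min\big\{\sqrt K,\ \lambda^{-1/2},\ \lambda^{-1}\big\},\qquad B=K(1+\kappa L).$$
The following statement summarizes Theorems 4.6 and 5.1 and the running time analysis in Section 3. All hidden constants are universal.

**Theorem 1.1.** *Given only $K$ and $\lambda$, LADDER-GAPTRON (Algorithm 1) satisfies*
$$R_T=\mathcal O\big(\min\{T,B\}\big)\qquad\text{for all }T,$$
*and uses $\mathcal O(K^4+K\ln t)$ arithmetic operations in round $t$. Conversely, for all $K\ge2$, $L\ge0$, $\lambda>0$ and $T\ge1$, every learner has an instance on which $\max_{t\le T}R_t=\Omega(\min\{T,B\})$.*

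For fixed $L$ and $\lambda$, the bound thus drops from $\mathcal O(K^2(\ln T)\sqrt T)$ to $\mathcal O(K)$. No bound that is nondecreasing in $T$ can beat ours by more than a constant factor. The maximum over $t$ in the lower bound is necessary, because our algorithm's regret eventually becomes negative on every instance.

### 1.1 Related Work

The closest work is that of van der Hoeven et al. (2023), and we know of no later improvement of their bound. We keep their model, benchmark and randomized prediction rule. That rule, and the idea of paying for learning with the gap between a surrogate loss and the zero-one loss, come from van der Hoeven (2020) and van der Hoeven, Fusco and Cesa-Bianchi (2021). LCB-GAPTRON spends the gap on estimation errors. We also spend it on discretization, on exploration, and on the event that the estimates fail.

The surrogate is essential to both results. Against the exact Bayes cost, a single expert already gives a Lipschitz bandit problem with regret of order $T^{2/3}$, as van der Hoeven et al. (2023) point out. Paid features have since been studied in linear regression (Merlis, Jang and Cesa-Bianchi, 2025) and logistic regression (Kim, Jang and Yun, 2026). Those benchmarks have no surrogate gap, and the rates are $\sqrt T$ or $T^{2/3}$ up to logarithms.

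Bounded regret is known for stochastic bandits when the optimal mean and a bound on the gap are given (Bubeck, Perchet and Rigollet, 2013). It is also known when the learner only has to reach a given threshold below the optimum, including in Lipschitz bandits (Feng, Ma and Zhu, 2024). In our problem, neither the threshold nor the margin is given. In ordinary continuum-armed bandits, not knowing the smoothness has a polynomial price (Locatelli and Carpentier, 2018; Krishnamurthy et al., 2019). Here, not knowing $L$ costs at most a constant factor.

Several of our tools are borrowed. Sampling every alternative and then acting greedily is the explore-first greedy scheme, which Li, Fan and Hong (2023) showed to be sample optimal for ranking and selection. Our exploration is a per-expert form of $\varepsilon$-greedy. The payments are computed by rounding and dynamic programming, as for the knapsack problem (Ibarra and Kim, 1975). The lower bound uses hidden bumps (Kleinberg, 2004) and the change of measure of Auer et al. (2002).

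## 2 Preliminaries

The labels $y_1,y_2,\ldots\in\{-1,1\}$ form an arbitrary fixed sequence. In round $t$ the learner chooses $c_t\in[0,1]^K$, sees the advice $Z_t\in\{-1,1\}^K$, predicts $\hat y_t$, and then sees $y_t$. We write
$$X_{t,j}=y_tZ_{t,j},\qquad \mu_j=2p_j-1,\qquad \mu(c)=\big(\mu_1(c_1),\dots,\mu_K(c_K)\big).$$
Given the past and $c_t$, the signs $X_{t,j}$ are independent with means $\mu_j(c_{t,j})$. Each $\mu_j$ is $2L$-Lipschitz, and $\Phi(c)=\exp(-\|\mu(c)\|^2/2)$. Norms are Euclidean unless marked otherwise, and $(x)_+=\max\{x,0\}$.

To *predict with score $x$* means to output $\operatorname{sign}(x)$ with probability $1-\frac12e^{-|x|}$, and the opposite label otherwise, where $\operatorname{sign}(0)=1$. The probability of a mistake on label $y$ is at most $\frac12e^{-yx}$ (van der Hoeven et al., 2023). Indeed, equality holds if $yx\ge0$, and for $yx<0$ the claim is equivalent to $\cosh(yx)\ge1$.

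Suppose that $yx=\sum_jw_jX'_j$, where the $X'_j\in[-1,1]$ are independent with means $\nu_j$. Hoeffding's lemma then gives
$$\mathbb P(\hat y\ne y)\le\tfrac12\exp\big(-\langle w,\nu\rangle+\tfrac12\|w\|^2\big).\tag{2}$$

To see why the horizon should not matter, suppose first that $p$ is known. With $w=\nu=\mu(c)$, the right-hand side of (2) is $\Phi(c)/2$. Rounding all payments *down* to a grid of spacing $\varepsilon$ costs no money and multiplies $\Phi$ by at most $e^{2KL\varepsilon}$. The factor $\frac12$ absorbs this once the grid has order $KL$ points, however large $T$ is.

This is still far from the optimal bound. On such a grid, the estimation term in the analysis of LCB-GAPTRON has order $K^4L\ln^2T$. To reach $B$, we measure all errors in Euclidean norm and use the fact that a cheap payment vector has few large entries.

## 3 Algorithm

For $k\ge1$, set
$$v_k=e^{1-k},\qquad r_k=1000k,\qquad A_k=10^6k^2,\qquad b_k=\min\{1,v_k/\lambda\}.$$
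Table $k$ is responsible for payment vectors with $\lambda\|c\|_1\le v_k$.

**Grids.** Let $u_1,u_2,\ldots=0,\frac12,\frac14,\frac34,\frac18,\frac38,\ldots$ list the dyadic rationals in $[0,1)$ by increasing denominator. The grid points of table $k$ are $g_{k,i}=b_ku_i^2$. For a grid point $g$, let $m_k(g)$ be the largest integer $m\le K$ with $\lambda mg\le v_k$. It is at least $1$. If $m_k(g)<K$, then $1/m_k(g)\le2/(m_k(g)+1)<2\lambda g/v_k$. Hence every vector $c$ of grid points satisfies
$$\lambda\|c\|_1\le v_k\quad\Longrightarrow\quad\sum_{j=1}^K\frac1{m_k(c_j)}\le\sum_{j=1}^K\Big(\frac1K+\frac{2\lambda c_j}{v_k}\Big)\le3.\tag{3}$$

**Probes.** For every expert $j$ and grid point $g$, table $k$ has a *cell* $(k,j,g)$, which stores observations of $X_{t,j}$ at payment $g$. A *probe* $(g,J)$ collects one observation at payment $g$ from each expert in the set $J$.

Each table has a fixed queue of probes, which treats its grid points in order. For the point $g$, split the experts into $\lceil K/m_k(g)\rceil$ sets $J$ of size at most $m_k(g)$, and list each probe $(g,J)$ exactly $A_km_k(g)$ times. Each grid point thus takes between $A_kK$ and $2A_kK$ probes, and each probe costs $\lambda|J|g\le v_k$.

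A grid point becomes *open* when all its probes have been made. From then on, each of its cells holds at least $A_km_k(g)$ observations.

**Estimated costs.** Let $\hat\mu_{k,j}(g)$ be the current average in cell $(k,j,g)$. For a vector $c$ of open points, let $\hat\mu_k(c)=(\hat\mu_{k,j}(c_j))_{j\le K}$ and
$$S_k(c)=\sum_{j=1}^K\frac{\lfloor10K\hat\mu_{k,j}(c_j)^2\rfloor}{10K},\qquad V_k(c)=0.6\,e^{-S_k(c)/2}+\lambda\|c\|_1 .$$
The rounding serves only to speed up the computation. It satisfies
$$\|\hat\mu_k(c)\|^2-0.1\le S_k(c)\le\|\hat\mu_k(c)\|^2.\tag{4}$$
Let $V_k=\min_cV_k(c)$, with $V_k=\infty$ if no point of table $k$ is open. Set $V_0=0.6$.

---

**Algorithm 1: LADDER-GAPTRON**

**Require:** $K$ and $\lambda$. **Initialize:** all cells are empty.

Repeat the following steps. Each repetition is called a *block*.

1. Let $k\ge1$ be the least index with $V_k>v_{k+1}$. This is the *level* of the block.
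2. Let $\ell\in\{k-1,k\}$ minimize $V_\ell$. If $\ell=0$, set $c=w=0$. Otherwise let $c$ attain $V_\ell$, and set $w=\hat\mu_\ell(c)$.
3. Take the next probe $(g,J)$ of table $k$. Draw $\tau_1,\dots,\tau_K$ independently and uniformly from $\{1,\dots,r_k\}$.
4. For $i=1,\dots,r_k$, play one round $t$:
   - pay expert $j$ the amount $c_j$ if $\tau_j\ne i$, and $g\,\mathbb 1[j\in J]$ if $\tau_j=i$;
   - predict with score $\sum_{j:\tau_j\ne i}w_jZ_{t,j}$, and observe $y_t$.
5. For each $j\in J$, store in cell $(k,j,g)$ the value $X_{t,j}$ from round $\tau_j$ of the block.
6. If $\ell\ge1$, then for every $j$ store in cell $(\ell,j,c_j)$ the value $X_{t,j}$ from the first round of the block other than $\tau_j$.
7. Open $g$ if this was its last probe. Recompute $V_k$ and $V_\ell$.

---

We say that the block *uses* table $\ell$. Since $k$ is minimal and $V_0\le v_1$,
$$\lambda\|c\|_1\le V_\ell=\min\{V_{k-1},V_k\}\le v_k\le1.\tag{5}$$
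In particular, no round costs more than $3$. The level may move down as well as up.

**Running time.** We have $V_k\ge0.6e^{-K/2}$, so the level never exceeds $K+1$. Each open cell has an integer score $\lfloor10K\hat\mu_{k,j}(g)^2\rfloor\in\{0,\dots,10K\}$. For each table, expert and score, keep the corresponding open points in a balanced search tree with a pointer to the cheapest one. A block changes $\mathcal O(K)$ cells, which takes $\mathcal O(K\ln t)$ operations.

A dynamic program over the experts then finds the least total payment for each total score in $\{0,\dots,10K^2\}$. It has $K$ stages, $\mathcal O(K^2)$ states per stage and $\mathcal O(K)$ transitions per state. It yields $V_k$ and a minimizer in $\mathcal O(K^4)$ operations, where floors and exponentials count as one operation each.

## 4 Analysis

Fix a minimizer $c^\star$ in the definition of $\mathrm{OPT}(p)$, and let
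$$s=\|\mu(c^\star)\|,\qquad\Phi^\star=e^{-s^2/2},\qquad U=0.8\,\Phi^\star+\lambda\|c^\star\|_1 .$$
Since $0<U\le\mathrm{OPT}(p)\le\Phi(0)\le1$, there is a unique $k^\star\ge1$ with
$$v_{k^\star+1}<U\le v_{k^\star}.$$
Let $k_t$ be the level of the block that contains round $t$. Let $W_t$ be the value $V_\ell$ selected at the start of that block. The argument has six steps, whose full proofs are in Appendix A.

**Step 1: Compare the optimal payments with the optimal error.** The slack in the benchmark is a fraction of $\Phi^\star$, whereas the overhead at level $k^\star$ scales with the whole cost $U$. The two are close because, at the optimum, it does not help to stop paying any one expert.

**Lemma 4.1.** *We have $\lambda\|c^\star\|_1\le s^2\Phi^\star$ and $U\le2e^{-s^2/4}$. Moreover, $v_k/k\le22\,\Phi^\star$ for all $k\ge k^\star$.*

**Step 2: Bound the cost of accurate blocks.** Let $\delta_\ell=1/(4000\ell)$. Call a block *accurate* if $\ell=0$ or $\|w-\mu(c)\|^2\le\delta_\ell$. This property is determined by the history before the block. In an accurate block, the ratio between $0.6$ and the $\frac12$ in (2) pays for both the estimation error and the withdrawn experts.

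**Lemma 4.2.** *Given the history before an accurate block, the expected cost of each round $t$ of that block is at most $W_t+v_{k_t}/(500k_t)$.*

**Step 3: Charge the inaccurate blocks to the probes.** The greedy choice favors cells that look better than they are. However, a cell gains an observation whenever it is used, so its error cannot last long. By (3), each grid point of table $\ell$ accounts for only $Ke^{-\Omega(\ell)}$ inaccurate blocks in expectation.

**Lemma 4.3.** *The expected total cost of the rounds $t\le T$ that lie in inaccurate blocks is at most*
$$2K+\mathbb E\sum_{t=1}^T\frac{v_{k_t}}{500k_t}.$$

**Step 4: Bound the discretization error.** On a quadratic grid, the squared rounding error of a payment is at most proportional to the payment. A bound on $\|c^\star\|_1$ therefore controls the Euclidean rounding error. Let $N_k$ be the least element of $\{1,2,4,\dots\}$ that is at least $200\kappa L\sqrt k$. Then
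$$N_k\le1+400\kappa L\sqrt k.\tag{6}$$

**Lemma 4.4.** *For each $k\le k^\star$, there is a vector $c^{(k)}$ with entries among the first $N_k$ grid points of table $k$ such that $c^{(k)}\le c^\star$ coordinatewise and*
$$\|\mu(c^{(k)})-\mu(c^\star)\|\le\frac1{50\sqrt k}.$$

**Step 5: Show that the tables keep a good estimate of the optimum.** A greedy algorithm may underestimate the best experts and ignore them for a long time. We allow this, but with a probability that is small compared with $\Phi^\star$. Only the vectors $c^{(k)}$ need to be controlled, so no union bound over grid points or rounds is needed.

**Lemma 4.5.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le10^{-8}\Phi^\star$ on which the following holds. For every $k\le k^\star$, at the start of every block at which table $k$ has at least $N_k$ open points,*
$$V_k\le\max\{U,v_{k+1}\}.$$

**Step 6: Add up the costs.** Opening the first $N_k$ points of table $k$ takes $\mathcal O(k^3KN_k)$ rounds, each charged $\mathcal O(e^{-k})$. By (6), the sum over $k$ is $\mathcal O(B)$. On $\mathcal E$, every other round has $W_t\le U$ and $k_t\ge k^\star$, and Lemma 4.1 controls its overhead. This gives our main result.

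**Theorem 4.6.** *There is a universal constant $C$ such that, for all $K\ge1$, $\lambda>0$ and $L\ge0$, all $L$-Lipschitz productivity functions, all label sequences and all $T\ge1$, Algorithm 1 satisfies*
$$R_T\le\min\Big\{3T,\ \ CK(1+\kappa L)-\frac{T\Phi^\star}{10}\Big\}.$$

Since $\Phi^\star\ge e^{-K/2}$, the regret is negative on every instance once $T>10CBe^{K/2}$.

The proof also applies when the learner and the benchmark are restricted to a set $\mathcal C$ of $N$ payments, with no Lipschitz assumption. Subtracting $\min\mathcal C$ from all payments leaves the regret unchanged, so assume $0\in\mathcal C$. Let table $k$ use the grid $\mathcal C\cap[0,b_k]$, followed by empty probes once its queue is exhausted. Lemma 4.4 then holds with $c^{(k)}=c^\star$ and $N_k=|\mathcal C\cap[0,b_k]|\le N$, and the other proofs are unchanged. The regret is $\mathcal O(KN)$. This improves the bound $\mathcal O\big(N(\lambda+K^3\ln^2(\lambda KT))\big)$ of van der Hoeven et al. (2023) for that case.

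## 5 Lower Bounds

The two terms of $B$ have different causes. The term $K$ is the cost of learning the weights. If every expert has $\mu_j$ of order $\pm K^{-1/2}$, their joint advice is informative, but its signs take order $K$ rounds to learn.

The term $K\kappa L$ is the cost of finding the payments. We hide $m$ bumps of height $h\asymp m^{-1/2}$ at payments of order $a$, where $a$ is small enough for the benchmark to afford all of them. There are about $KaL/h$ possible locations, and testing one takes about $h^{-2}$ observations. A learner with small regret can afford only order $m$ observations per round. It therefore needs about $KaL\sqrt m$ rounds, and the best choice of $m$ and $a$ gives $a\sqrt m\asymp\kappa$.

**Theorem 5.1.** *Let $K\ge2$, $L\ge0$ and $\lambda>0$. Consider any randomized learner, which may know $K$, $L$, $\lambda$ and $T$.*

*(a) If $1\le T\le\max\{1,10^{-15}B\}$, there are $L$-Lipschitz productivity functions and a label sequence for which $R_T\ge0.03\,T$.*

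*(b) If $2\le T\le e^{0.45K}$, there are constant productivity functions and a label sequence for which*
$$R_T\ge0.45\min\Big\{T,\frac{K}{4000\ln^2T}\Big\}-1.$$

Applying (a) at the horizon $\min\{T,\max\{1,\lfloor10^{-15}B\rfloor\}\}$ gives the lower bound in Theorem 1.1. Part (b) concerns the regret at the final round. For fixed $L$ and $\lambda$, it shows that $\mathcal O(K)$ is tight up to logarithmic factors at every horizon $T\ge K$ that is polynomial in $K$.

The assumption $K\ge2$ is needed. For $K=1$ we have $\Phi\ge e^{-1/2}>\frac12$, so random guessing already has negative regret.

## 6 Future Work

We have determined the optimal horizon-free regret, up to a universal constant, and attained it in polynomial time. The constants were chosen to make the proofs easy to check and are very large: our proof gives $C=10^{14}$. We make no claim about practical performance, and a version with moderate constants would be useful.

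We have not determined how the minimax regret at a fixed horizon decreases once $T$ is much larger than $B$. It is also open whether monotone productivity functions allow a better dependence on $L$, and what the optimal dependence on $K$ is against the exact Bayes cost.

## A PROOF DETAILS

### A.1 Upper bound

We use the standard stack representation of the observations (Lattimore and Szepesvári, 2020, Section 4.6). Attach to each cell $(k,j,g)$ an infinite i.i.d. sequence of signs with mean $\mu_j(g)$. These sequences are independent of each other and of the learner's randomness.

The algorithm decides whether and where to store $X_{t,j}$ before observing it. We may therefore generate each stored value by reading the next term of its cell's sequence, and all other values from separate randomness. This does not change the law of the process.

Let $\Delta_{k,j,g}(n)$ be the average of the first $n$ terms of the sequence, minus $\mu_j(g)$.

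**Lemma A.1.** *Let $\Delta=\Delta_{k,j,g}$, let $n_0\ge1$ be an integer, and let $0<\eta\le1$. Then*
$$\mathbb E\exp\Big(\frac{n_0}4\sup_{n\ge n_0}\Delta(n)^2\Big)\le3,\qquad\mathbb E\sum_{n\ge n_0}\big(\Delta(n)^2-\eta\big)_+\le\frac{16}{n_0\eta}\,e^{-n_0\eta/2}.$$

*Proof.* Let $x>0$. By Hoeffding's lemma, $\exp(xn\Delta(n)-nx^2/2)$ is a nonnegative supermartingale that starts at $1$. If $\Delta(n)\ge x$ for some $n\ge n_0$, it reaches $e^{n_0x^2/2}$. Ville's maximal inequality, applied to both $\Delta$ and $-\Delta$, gives
$$\mathbb P\Big(\sup_{n\ge n_0}|\Delta(n)|>x\Big)\le2e^{-n_0x^2/2}.$$
The first expectation is therefore at most $1+\int_0^\infty\frac14e^{z/4}\cdot2e^{-z/2}\,dz=3$.

The same tail bound gives
$$\mathbb E\big(\Delta(n)^2-\eta\big)_+\le\int_\eta^\infty2e^{-nz/2}\,dz=\frac4ne^{-n\eta/2}.$$
Sum over $n\ge n_0$, using $1/n\le1/n_0$ and $1-e^{-\eta/2}\ge\eta/4$. ∎

**Proof of Lemma 4.1.** Replacing $c_j^\star$ by $0$ saves $\lambda c_j^\star$ and lowers $\|\mu\|^2$ by at most $\mu_j(c_j^\star)^2$. Since $c^\star$ is optimal and $e^{x/2}-1\le x$ on $[0,1]$,
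$$\lambda c_j^\star\le\Phi^\star\big(e^{\mu_j(c_j^\star)^2/2}-1\big)\le\Phi^\star\mu_j(c_j^\star)^2.$$
Summing over $j$ proves the first claim. The maximum of $(1+x)e^{-x/4}$ over $x\ge0$ is $4e^{-3/4}<2$. Hence
$$e^{-k^\star}<U\le(1+s^2)\Phi^\star\le2e^{-s^2/4}.$$
Comparing the two ends gives $1+s^2<1+4\ln2+4k^\star\le8k^\star$. Thus $v_{k^\star}=e\cdot e^{-k^\star}\le8e\,k^\star\Phi^\star\le22k^\star\Phi^\star$. Finally, $v_k/k$ decreases in $k$. ∎

**Proof of Lemma 4.2.** Condition on the history before the block. Consider its $i$-th round, and let $q=1/r_k$. Each expert is withdrawn from this round with probability $q$. The expected cost of the payments is therefore at most
$$\lambda\|c\|_1+q\lambda|J|g\le\lambda\|c\|_1+\frac{v_k}{1000k}.\tag{7}$$
If $\ell=0$, the probability of a mistake is $\frac12\le V_0$, and we are done.

Let $\ell\ge1$, $\rho=\|w\|$ and $D=\|w-\mu(c)\|$. The variables $\mathbb 1[\tau_j\ne i]X_{t,j}$ are independent, lie in $[-1,1]$, and have means $(1-q)\mu_j(c_j)$. We have $\langle w,\mu(c)\rangle\ge\rho^2-\rho D$ and $\rho D\le q\rho^2+D^2/(4q)$. The exponent in (2) is thus at most
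$$-\big(\tfrac12-q\big)\rho^2+\rho D\le-(1-4q)\frac{\rho^2}2+\frac{D^2}{4q}.$$
Since $k\le2\ell$ and $D^2\le\delta_\ell$, the last term is at most $1/8$.

Let $z=\max\{e^{-\rho^2/2},e^{-10k}\}$. Then $z^{-4q}\le e^{40kq}=e^{0.04}$, and so
$$\mathbb P(\hat y_t\ne y_t)\le\tfrac12e^{1/8}z^{1-4q}\le\tfrac12e^{0.165}z\le0.6\,e^{-\rho^2/2}+0.6\,e^{-10k}.$$
By (4), $\rho^2\ge S_\ell(c)$. Also $0.6e^{-10k}\le v_k/(1000k)$. Adding (7) bounds the expected cost by $V_\ell(c)+v_k/(500k)$. ∎

**Proof of Lemma 4.3.** Fix $\ell\ge1$. For each grid point $g$ of table $\ell$, define
$$G(g)=\sum_{j=1}^K\ \sum_{n\ge A_\ell m_\ell(g)}\Big(\Delta_{\ell,j,g}(n)^2-\frac{\delta_\ell}{6m_\ell(g)}\Big)_+ .$$
Apply Lemma A.1 with $n_0=A_\ell m_\ell(g)$ and $\eta=\delta_\ell/(6m_\ell(g))$. Here $n_0\eta=A_\ell\delta_\ell/6\ge40\ell$, so $\mathbb E\,G(g)\le Ke^{-20\ell}$.

Consider an inaccurate block that uses table $\ell$. Let $n_j\ge A_\ell m_\ell(c_j)$ be the number of observations in cell $(\ell,j,c_j)$ at its start. By (5), $\lambda\|c\|_1\le v_k\le v_\ell$. So (3) applies to table $\ell$ and gives
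$$\sum_{j=1}^K\Big(\Delta_{\ell,j,c_j}(n_j)^2-\frac{\delta_\ell}{6m_\ell(c_j)}\Big)_+\ge\|w-\mu(c)\|^2-\frac{\delta_\ell}2>\frac{\delta_\ell}2.$$
The block adds an observation to each of these cells. Hence no term of any $G(g)$ occurs in this sum for two different blocks.

Let $F_g$ be the event that the first probe of $g$ in table $\ell$ is taken in a block that starts by round $T$. Let $M_\ell$ be the number of inaccurate blocks that use table $\ell$ and start by round $T$. Such blocks use only points for which $F_g$ holds, so
$$M_\ell\le\frac2{\delta_\ell}\sum_g\mathbb 1[F_g]\,G(g).$$
Before the first probe of $g$, the algorithm reads none of the sequences of the cells $(\ell,j,g)$. Therefore $F_g$ is independent of $G(g)$, and
$$\mathbb E\,M_\ell\le8000\,\ell\,Ke^{-20\ell}\ \mathbb E\sum_g\mathbb 1[F_g].$$

Let $T_\ell$ be the number of rounds $t\le T$ with $k_t=\ell$. Finishing one grid point takes at least $A_\ell K$ blocks of level $\ell$, each of length $r_\ell$. Thus $\sum_g\mathbb 1[F_g]\le1+T_\ell/(A_\ell Kr_\ell)$.

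A block that uses table $\ell$ costs at most $3r_{\ell+1}\le6000\ell$. Since $4.8\cdot10^7\ell^2e^{-20\ell}\le v_\ell$ for all $\ell\ge1$, the expected cost of the $M_\ell$ blocks is at most
$$v_\ell K+\frac{v_\ell\,\mathbb E\,T_\ell}{A_\ell r_\ell}\le v_\ell K+\frac{v_\ell\,\mathbb E\,T_\ell}{500\ell}.$$
Sum over $\ell$ and use $\sum_\ell v_\ell\le2$. ∎

**Proof of Lemma 4.4.** For $k\le k^\star$ we have $\lambda\|c^\star\|_1\le U\le v_k\le1$. Hence $c_j^\star\le b_k$ for all $j$, and
$$b_k\|c^\star\|_1\le\min\{1,1/\lambda\}\cdot\min\{K,1/\lambda\}\le\kappa^2.$$
The first $N_k$ grid points are $b_k(i/N_k)^2$ for $0\le i<N_k$. Let $c_j^{(k)}$ be the largest of them that does not exceed $c_j^\star$. Write $c_j^\star=b_ku^2$ and $c_j^{(k)}=b_k\tilde u^2$ with $u,\tilde u\ge0$. Then $0\le u-\tilde u\le1/N_k$, so
$$0\le c_j^\star-c_j^{(k)}\le\frac{2b_ku}{N_k}=\frac{2\sqrt{b_kc_j^\star}}{N_k}.$$
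Since each $\mu_j$ is $2L$-Lipschitz,
$$\|\mu(c^{(k)})-\mu(c^\star)\|\le\frac{4L\sqrt{b_k\|c^\star\|_1}}{N_k}\le\frac{4\kappa L}{N_k}\le\frac1{50\sqrt k}.\qquad∎$$

**Proof of Lemma 4.5.** Fix $k\le k^\star$. Let $m_j=m_k(c_j^{(k)})$, and define
$$Y_j=A_km_j\sup_{n\ge A_km_j}\Delta_{k,j,c_j^{(k)}}(n)^2,\qquad D_k^2=\frac1{A_k}\sum_{j=1}^K\frac{Y_j}{m_j}.$$
Whenever the first $N_k$ points are open, $\|\hat\mu_k(c^{(k)})-\mu(c^{(k)})\|\le D_k$.

By (3), the sum $\sigma=\sum_j1/m_j$ is at most $3$. Convexity and Lemma A.1 give
$$\mathbb E\,e^{A_kD_k^2/12}\le\mathbb E\exp\Big(\sum_j\frac1{\sigma m_j}\cdot\frac{Y_j}4\Big)\le\sum_j\frac{\mathbb E\,e^{Y_j/4}}{\sigma m_j}\le3.$$
Set
$$d_k=\begin{cases}1/(50\sqrt k)&\text{if }s^2\le25k,\\ s/10&\text{if }s^2>25k.\end{cases}$$
The quantity $A_kd_k^2/12$ is at least $33k$ in the first case and at least $800s^2$ in the second. In both cases it is at least $20k+s^2/2$. By Markov's inequality, $\mathbb P(D_k>d_k)\le3e^{-20k}\Phi^\star$.

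Let $\mathcal E$ be the event that $D_k\le d_k$ for all $k\le k^\star$. Then $\mathbb P(\mathcal E^c)\le3\Phi^\star\sum_{k\ge1}e^{-20k}\le10^{-8}\Phi^\star$.

Suppose that $\mathcal E$ holds and that table $k$ has at least $N_k$ open points. By Lemma 4.4, the vector $\hat\mu=\hat\mu_k(c^{(k)})$ satisfies
$$\|\hat\mu-\mu(c^\star)\|\le d_k+\frac1{50\sqrt k}.$$

*Case $s^2\le25k$.* We have $\|\hat\mu\|^2\ge s^2-2s\|\hat\mu-\mu(c^\star)\|\ge s^2-0.4$. By (4), $S_k(c^{(k)})\ge s^2-0.5$. Therefore
$$V_k\le V_k(c^{(k)})\le0.6\,e^{0.25}\Phi^\star+\lambda\|c^\star\|_1\le U.$$

*Case $s^2>25k$.* Now $s>5$, so $\|\hat\mu\|\ge0.9s-0.02\ge0.8s$. By (4), $S_k(c^{(k)})\ge0.64s^2-0.1\ge s^2/2$. Lemma 4.1 gives $\lambda\|c^\star\|_1\le U\le2e^{-s^2/4}$. Therefore
$$V_k\le V_k(c^{(k)})\le2.6\,e^{-s^2/4}\le2.6\,e^{-6k}\le e^{-k}=v_{k+1}.\qquad∎$$

**Proof of Theorem 4.6.** Every round costs at most $3$, so $R_T\le3T$. For the other bound, let
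$$H_t=W_t+\frac{v_{k_t}}{250k_t}.$$
By Lemmas 4.2 and 4.3, the expected total cost is at most $2K+\mathbb E\sum_{t\le T}H_t$. By (5), we always have $H_t\le2v_{k_t}\le2$.

Call a block of level $k$ *early* if $k\le k^\star$ and table $k$ has fewer than $N_k$ open points at its start. Each block of level $k$ makes one probe of table $k$. Hence there are at most $2A_kKN_k$ early blocks of level $k$. The rounds of all early blocks contribute to $\sum_tH_t$ at most
$$\sum_{k\ge1}2v_k\cdot r_k\cdot2A_kKN_k=4\cdot10^9K\sum_{k\ge1}k^3e^{1-k}N_k\le6\cdot10^{13}B.$$
Here we used (6) and $\sum_kk^{7/2}e^{1-k}\le32$.

Now assume $\mathcal E$, and consider a round $t$ in a block of level $k$ that is not early.

- If $k>k^\star$, then $W_t\le v_k\le v_{k^\star+1}<U$ by (5).
- If $k\le k^\star$, the definition of the level and Lemma 4.5 give $v_{k+1}<V_k\le\max\{U,v_{k+1}\}$. Hence $W_t\le V_k\le U$. Moreover, $v_{k+1}<U\le v_{k^\star}$, which forces $k=k^\star$.

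In both cases $W_t\le U$ and $k\ge k^\star$. Lemma 4.1 then gives $H_t\le U+\frac{22}{250}\Phi^\star$. Outside $\mathcal E$ we use $H_t\le2$.

The expected total cost is therefore at most
$$2K+6\cdot10^{13}B+T\big(U+0.088\,\Phi^\star+2\cdot10^{-8}\Phi^\star\big).$$
Since $U=\mathrm{OPT}(p)-0.2\,\Phi^\star$, this is at most $10^{14}B+T\,\mathrm{OPT}(p)-T\Phi^\star/10$. ∎

### A.2 Lower bound

We draw the labels independently and uniformly, and we also draw the productivity functions at random. A lower bound on the average regret then holds for some fixed labels and functions.

**Lemma A.2.** *Let $y$ be a uniform sign. Let $X_1,\dots,X_K$ be signs with means $\nu_1,\dots,\nu_K$, independent of each other and of $y$. Any randomized prediction of $y$ from $(yX_j)_{j\le K}$ errs with probability at least $(1-\|\nu\|)/2$.*

*Proof.* Let $P$ and $Q$ be the laws of the observation given $y=1$ and $y=-1$. The least error probability is $(1-\mathrm{TV}(P,Q))/2$. We have $\sum_z\sqrt{P(z)Q(z)}=\prod_j\sqrt{1-\nu_j^2}$. By the Cauchy–Schwarz inequality,
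$$\mathrm{TV}(P,Q)^2\le1-\Big(\sum_z\sqrt{P(z)Q(z)}\Big)^2=1-\prod_j(1-\nu_j^2)\le\|\nu\|^2.\qquad∎$$

**Lemma A.3.** *Let $1\le\theta\le0.9K$ and $h=\sqrt{\theta/K}$. Let $\mu_j\equiv\sigma_jh$, where the $\sigma_j$ are independent uniform signs. Then $\mathrm{OPT}(p)=e^{-\theta/2}$, and every learner errs with probability at least $0.45$ in each round $t\le1+K/(1000\theta^2)$.*

*Proof.* The functions are constant, so the optimum pays nothing and equals $e^{-\theta/2}$.

Let $n=t-1$, $\Sigma_j=\sum_{i\le n}X_{i,j}$ and $\beta=\operatorname{artanh}h$. Since $h^2\le0.9$, we have $\beta\le2h$. Given the history before round $t$, Bayes' rule shows that the $\sigma_j$ are independent with means $\tanh(\beta\Sigma_j)$. So Lemma A.2 applies conditionally, with $\nu_j=h\tanh(\beta\Sigma_j)$.

We have $\mathbb E\,\Sigma_j^2\le n+n^2h^2$ and $nh^2\le1/(1000\theta)$. Hence
$$\mathbb E\|\nu\|^2\le Kh^2\beta^2(n+n^2h^2)\le4\theta\,nh^2(1+nh^2)\le0.01.$$
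It follows that $\mathbb E\|\nu\|\le0.1$, which proves the claim. ∎

**Proof of Theorem 5.1.** For (b), apply Lemma A.3 with $\theta=2\ln T$. Then $T\,\mathrm{OPT}(p)=1$, and the lemma covers at least $\min\{T,K/(4000\ln^2T)\}$ of the $T$ rounds.

For (a), suppose first that $T=1$ or $\kappa L<10^{11}$. Then $T\le1+K/3240$. Lemma A.3 with $\theta=1.8$ gives an average regret of at least $(0.45-e^{-0.9})T\ge0.03T$. From now on, assume that $\kappa L\ge10^{11}$ and $T\le10^{-15}B$.

*Parameters.* Set
$$m=\min\big\{K,\max\{2,\lceil1/\lambda\rceil\}\big\},\qquad h=\sqrt{\frac{1.8}m},\qquad a=\min\Big\{\frac12,\frac1{200\lambda m}\Big\},\qquad N=\Big\lfloor\frac{aL}h\Big\rfloor.$$
We have $h^2\le0.9$ and $\kappa^2\le m\le2\max\{1,1/\lambda\}$. The bounds on $m$ give $a\sqrt m\ge\kappa/(200\sqrt2)$, and so $a/h\ge\kappa/400$. Consequently
$$N\ge\kappa L/800\ge10^8.\tag{8}$$

*Instance.* Fix $N$ disjoint open intervals of length $h/L$ inside $[a,2a]$. Fix also $m$ disjoint groups of $\lfloor K/m\rfloor$ experts. A *slot* of a group is a pair consisting of one of its experts and one of the intervals. Each group has $M=N\lfloor K/m\rfloor\ge NK/(2m)$ slots. By (8),
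$$M\ge10^8,\qquad\frac{h^2}M\le\frac{3.6}{NK}\le\frac{3000}B.\tag{9}$$

Independently in each group, *plant* one uniformly random slot. If this slot consists of expert $j$ and the interval with center $z$, set $\mu_j(x)=(h-2L|x-z|)_+$. All other experts have $\mu_j\equiv0$. The functions $p_j=(1+\mu_j)/2$ are $L$-Lipschitz. Paying the $m$ centers shows that
$$\mathrm{OPT}(p)\le e^{-0.9}+2a\lambda m\le0.42.$$

*Number of queries.* A *query* is a pair (round, expert) whose payment falls in a slot. It is a *hit* if the slot is planted. Let $Q_d$ and $I_d$ count the queries and the hits of group $d$ in the $T$ rounds.

If the expected cost of the payments is at least $T/2$, the regret is at least $0.08T$, and we are done. Otherwise, since each query costs at least $\lambda a$,
$$\mathbb E\sum_{d=1}^mQ_d\le\min\Big\{KT,\frac T{2\lambda a}\Big\}\le100\,mT.\tag{10}$$
The last inequality is clear if $m=K$. If $m<K$, then $\lambda m\ge1$, so $a=1/(200\lambda m)$ and it holds again.

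*Number of hits.* Fix a group $d$, and condition on the planted slots of the other groups. Let $\mathbb P_i$ be the law of the interaction when slot $i$ is planted in group $d$. Let $\mathbb P_0$ be the law when nothing is planted in group $d$.

Order the queries of this group by round, and within a round by expert. Let $n=10^5T$, and let $Y_i$ be the number of the first $n$ queries that fall in slot $i$. Then $Y_i\le T$ and $\sum_iY_i\le n$.

Consider the transcript that lists the learner's random seed and then, round by round, the label and the answers in order of expert. Stop it after the $n$-th query of group $d$, or after round $T$ if that comes first. The variable $Y_i$ is a function of this transcript.

The conditional laws of its entries under $\mathbb P_0$ and $\mathbb P_i$ differ only at queries in slot $i$. At such a query, the relative entropy of the first law with respect to the second is at most $-\frac12\ln(1-h^2)\le2h^2$. The chain rule and Pinsker's inequality give
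$$\mathbb E_iY_i\le\mathbb E_0Y_i+T\sqrt{h^2\,\mathbb E_0Y_i}.$$
Under $\mathbb P_i$, we have $I_d\le Y_i+T\,\mathbb 1[Q_d>n]\le Y_i+TQ_d/n$. Average over $i$ using Jensen's inequality, and then over the slots of the other groups. This yields
$$\mathbb E\,I_d\le\frac nM+T\sqrt{\frac{h^2n}M}+\frac{\mathbb E\,Q_d}{10^5}.$$
Now sum over $d$ and use (9), (10) and $T\le10^{-15}B$:
$$\frac1{mT}\sum_{d=1}^m\mathbb E\,I_d\le\frac{10^5}M+\sqrt{\frac{10^5\,Th^2}M}+10^{-3}\le0.003.$$

*Mistakes.* Only hits contribute to $\|\mu(c_t)\|^2$, and each contributes at most $h^2$. Hence
$$\frac1T\sum_{t=1}^T\mathbb E\|\mu(c_t)\|^2\le0.003\,mh^2\le0.01.$$
Apply Lemma A.2 in each round, conditionally on the planted slots, the history and $c_t$. By Jensen's inequality, the expected number of mistakes is at least $T(1-\sqrt{0.01})/2=0.45T$. Since $\mathrm{OPT}(p)\le0.42$, the average regret is at least $0.03T$. ∎
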